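# Optimal rates of strong convergence to the minimal norm solution via accelerated splitting for separable nonsmooth convex optimization

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Obtain rates of norm convergence to the minimal norm solution for a splitting algorithm.
- Prove matching lower bounds for convex and partially strongly convex problems.
- Attain the optimal convex rate without knowing the error bound.

**Abstract.** We study splitting algorithms that find the minimal norm solution of a two-block, linearly constrained, nonsmooth convex problem in Hilbert spaces. Li, Zhao and Sun proposed such an algorithm. Their strong convergence theorem has no rate, and it covers only a subsequence unless the iterates eventually stay on one side of a sphere. We modify the algorithm so that the Tikhonov term also enlarges the penalty parameter. The whole sequence then converges strongly. Under a Hölder error bound of order $q$, the distance to the minimal norm solution is $\mathcal O(k^{-1/(2q-1)})$. If one block is strongly convex, it is $\mathcal O(k^{-1/q})$ for $q\ge2$ and, with restarts, $\mathcal O(k^{-1/(2q-2)})$ for $1<q<2$. We prove that no deterministic splitting method improves any of these three rates. An adaptive algorithm attains the first rate for all $q$ at once. On every problem with a saddle point, it also converges strongly with $\mathcal O(1/k)$ residuals.

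## 1. Introduction

We work in real Hilbert spaces $\mathcal X,\mathcal Y,\mathcal Z$ and study the problem

$$\min_{w=(x,y)}\ \Phi(w):=f(x)+g(y)\quad\text{s.t.}\quad r(w):=Ax+By-b=0. \tag{1.1}$$

The functions $f,g$ are proper, convex and lower semicontinuous, and $A,B$ are bounded linear operators into $\mathcal Z$. We fix $\mu\ge0$ such that $g-\frac\mu2\|\cdot\|^2$ is convex.

Throughout, the Lagrangian $\mathcal L(w,\lambda)=\Phi(w)+\langle\lambda,r(w)\rangle$ is assumed to have a saddle point, with multiplier $\lambda^*$. Denote the solution set by $\mathbb S$ and the optimal value by $\Phi^*$. Put

$$\bar w=(\bar x,\bar y)=\operatorname{proj}_{\mathbb S}0,\qquad R=\|\bar w\|,\qquad \rho=1+\|\lambda^*\|.$$

We combine the primal-dual gap and the feasibility violation into

$$G(w)=\mathcal L(w,\lambda^*)-\Phi^*+\|r(w)\|.$$

This function is nonnegative, convex and lower semicontinuous, and it vanishes exactly on $\mathbb S$. It also controls the objective residual, since

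$$\rho^{-1}G(w)\le|\Phi(w)-\Phi^*|+\|r(w)\|\le\rho\,G(w). \tag{1.2}$$

Problem (1.1) has an *error bound of order* $q\ge1$ if, for some $\kappa\ge1$,

$$\operatorname{dist}(w,\mathbb S)\le\kappa\,G(w)^{1/q}\qquad\text{whenever }\|w\|\le R+1. \tag{1.3}$$

In finite dimensions, (1.3) holds with $q=1$ for polyhedral $f,g$, as in LAD-LASSO regression, and with some $q$ for semialgebraic $f,g$; see [19]. Theorem 5 will show that no rate for $\|w_k-\bar w\|$ is possible without an additional assumption.

### 1.1. Literature review

Nonergodic residual rates for (1.1) are well understood. Li and Lin [2] obtained $\mathcal O(1/k)$ by an accelerated ADMM. Tran-Dinh [3] and Luo and Zhang [4] obtained $\mathcal O(1/k)$ for $\mu=0$ and $\mathcal O(1/k^2)$ for $\mu>0$. Halpern acceleration of ADMM gives $\mathcal O(1/k)$ for the KKT residual [5].

Li, Zhao and Sun [1] derived a splitting algorithm from a Tikhonov regularized mixed-order system, with step sizes $\alpha_k$, time scales $\beta_k$ and regularization parameters $\epsilon_k$. Their Theorem 2 gives residuals $\mathcal O(1/\beta_k)$ when $\sum\alpha_k\beta_k\epsilon_k<\infty$. Their Theorem 4 states that $\liminf\|w_k-\bar w\|=0$ when $\sum\alpha_k\epsilon_k<\infty$ and $\beta_k\epsilon_k\to\infty$. For the full limit, it requires the iterates to remain eventually inside, or eventually outside, the ball of radius $R$. The two parameter regimes are disjoint, because their standing assumptions force $\sum\alpha_k=\infty$.

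For smooth problems in finite dimensions, Li and Xiao [6] later removed the ball condition for a mixed-order flow while retaining fast residual rates. Li et al. [7] studied a related implicit algorithm. Neither work treats the splitting of two nonsmooth blocks.

Rates of selection have been studied in bilevel optimization. Under an error bound of order $q$, Chen et al. [8] gave accelerated methods that need the proximal map of the whole nonsmooth part. For (1.1), this means solving a coupled constrained problem in each step. Their subgradient method for Lipschitz objectives [8, Theorem 3.10] avoids this map and yields the distance rate $k^{-1/(4q-2)}$. Accelerated diagonal schemes for hierarchical monotone problems appear in [9, 10]. For projection onto an intersection of convex sets, rates of Haugazeau, Dykstra and Halpern iterations are given in [11, 12, 13]. We know of no earlier determination of the best rate at which a splitting method for (1.1) can approach $\bar w$.

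### 1.2. Main contributions

**(i)** We determine this rate under (1.3). The optimal worst-case order of $\|w_k-\bar w\|$ after $k$ block minimizations is as follows.

| Problem class | Optimal order | Upper bound | Lower bound |
|---|---|---|---|
| $\mu=0,\ q\ge1$ | $k^{-1/(2q-1)}$ | Theorem 3(a) | Theorem 5 |
| $\mu>0,\ q\ge2$ | $k^{-1/q}$ | Theorem 3(b) | Theorem 6 |
| $\mu>0,\ 1<q<2$ | $k^{-1/(2q-2)}$ | Theorem 3(c) | Theorem 6 |

There are no logarithmic gaps. The first exponent is twice the subgradient exponent quoted above, and no Lipschitz continuity is needed.

**(ii)** Without any error bound, Algorithm 1 recovers the residual rates $\mathcal O(1/k)$ and $\mathcal O(1/k^2)$ of [1]. Its whole sequence converges strongly when $\epsilon_k\to0$ and $\beta_k\epsilon_k\to\infty$, with no ball condition and no summability condition.

**(iii)** Algorithm 2 needs no problem constant except a bound on $\|B\|$. It gives $\mathcal O(1/k)$ residuals and strong convergence simultaneously. Whenever (1.3) holds, it attains the first rate in the table.

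The upper bounds concern our modification of the algorithm of [1]. The lower bounds also apply to the original splitting algorithm.

### 1.3. Outlines

Section 2 states the algorithms, and Section 3 proves the energy estimate and the residual rates. Section 4 treats strong convergence and its rate. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Accelerated algorithms via a mixed-order system

Our motivation is the system

$$\begin{cases}\partial f(x)+A^*\lambda+\epsilon(t)x\ni0,\\ \frac{\mu+\epsilon(t)}2(\ddot y+3\dot y)+\partial g(y)+B^*\lambda+\epsilon(t)y\ni0,\\ \lambda=\beta(t)(Ax+By-b),\end{cases}$$

discretized semi-implicitly with $v=y+\dot y$ and step size $6/k$. The proofs use only the discrete scheme.

Fix $L>0$ with $L\ge\|B\|^2$, and let $Q$ be either $B^*B$ or $LI$. Write $\|y\|_Q^2=\langle Qy,y\rangle$. For a positive nonincreasing sequence $\{\epsilon_k\}_{k\ge1}$, set

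$$\mu_k=\mu+\epsilon_k,\qquad\tau_k=\frac6{k+6},\qquad\beta_k=\frac{k(k+6)\mu_k}{72L},\qquad\sigma_k=\frac{k\mu_k}6,$$

$$\Phi_k(w)=\Phi(w)+\frac{\epsilon_k}2\|w\|^2,\qquad F_k(w)=\Phi_k(w)+\frac{\beta_k}2\|r(w)\|^2 .$$

**Algorithm 1: Regularized splitting algorithm**

> **Initialize:** $v_0=y_0=\arg\min_y\{g(y)+\frac{\epsilon_1}2\|y\|^2\}$. For $k=1,2,\dots$:
>
> **Step 1:** Set $\hat y_k=(1-\tau_k)y_{k-1}+\tau_kv_{k-1}$ and $x_k=\arg\min_xF_k(x,\hat y_k)$.
>
> **Step 2:** Set $y_k=\arg\min_y\{F_k(x_k,y)+\frac{\beta_k}2\|y-\hat y_k\|^2_{Q-B^*B}+\frac{\sigma_k}2\|y-y_{k-1}\|^2\}$.
>
> **Step 3:** Set $v_k=y_{k-1}+(y_k-y_{k-1})/\tau_k$ and $w_k=(x_k,y_k)$.

**Remark 1.** For $Q=B^*B$, this is [1, Algorithm 2] with $\delta=\gamma=1$ and three changes to the iteration. The multiplier shift is held at zero, as in the alternating penalty method of [3]. The proximal terms arising from the unit masses are dropped. Most importantly, $\mu+\epsilon_k$ replaces $\mu$ in the damping and in the rule for $\beta_k$. Thus $\beta_k$ can grow faster than $k$ even when $\mu=0$.

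**Remark 2.** For $Q=LI$, Step 2 is one proximal step on $g$. It splits when $g(y)=\sum_i g_i(y_i)$, so the upper bounds cover any number of blocks. The choice $\mathcal Y=\{0\}$ covers the non-separable problem.

For $t,\epsilon>0$ and $a\in\mathcal X\times\mathcal Y$, define $W(t,\epsilon,a)$ as follows. Move the origin to $a$, run Algorithm 1 with $\mu=0$ and $\epsilon_k\equiv\epsilon$ for $\lceil\sqrt{72L/(t\epsilon)}\rceil$ iterations, and return the last iterate in the original coordinates.

The next algorithm first estimates $\Phi^*$ from above. It then chooses $\epsilon$ by a test modelled on Morozov's discrepancy principle [17].

**Algorithm 2: Adaptive splitting algorithm**

> **Initialize:** Choose an integer $J\ge1$ and put $N=2^J$.
>
> **Step 1:** Compute $u_i=W(2^{-i},2^{-i},0)$ for $0\le i\le J$. Set $M_J=\max_{1\le i\le J}2^i|\Phi(u_i)-\Phi(u_{i-1})|$ and $\ell_1=\Phi(u_J)+2M_J/N$.
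>
> **Step 2:** For $0\le j\le2J$, put $t_j=2^{-j}$ and $\eta_j=J^2/(N^2t_j)$. Compute $a_j=W(t_j,\eta_j,0)$ and $a_j'=W(t_j/J^3,J^3\eta_j,a_j)$. Set $\ell_2=\min_j\{\Phi(a'_j)+J\|r(a_j')\|\}$ and $\ell=\min\{\ell_1,\ell_2\}$.
>
> **Step 3:** Set $t=\epsilon=1$ and $\hat w_N=u_J$. Repeat the following $2J$ times. Compute $w=W(t,\epsilon,0)$. If $\Phi(w)+\frac1{2t}\|r(w)\|^2\le\ell+t$, set $\hat w_N=w$ and halve $t$. Otherwise halve $\epsilon$.
>
> **Output:** $\hat w_N$.

The costs in Steps 1 and 3 are geometric sums, and Step 2 makes $\mathcal O(J)$ runs of length $\mathcal O(N/J)$. Hence Algorithm 2 uses $\mathcal O(N)$ block minimizations.

## 3. Fast convergence properties

We use the conventions $x_0=x_1$, $\epsilon_0=\epsilon_1$, $\mu_0=\mu_1$ and $\beta_0=\beta_1$. For $w'=(x',y')\in\operatorname{dom}\Phi$ with $r(w')=0$, define the energy

$$\mathcal E_k=F_k(w_k)-\Phi_k(w')+\frac{\mu_k}{4L}\|v_k-y'\|_Q^2 .$$

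**Lemma 1.** *For Algorithm 1, $\mathcal E_0\le0$ and, for all $k\ge1$,*

$$\mathcal E_k\le(1-\tau_k)\Big[\mathcal E_{k-1}+\frac{\epsilon_{k-1}-\epsilon_k}2\big(\|w'\|^2-\|w_{k-1}\|^2\big)\Big]. \tag{3.1}$$

*This holds whether or not a saddle point exists.*

**Proof.** We have $\hat y_1=y_0$ and $L\beta_1\le\mu_1/2$. The definitions of $x_1$ and $y_0$ give

$$F_0(w_0)\le\Phi_1(x',y_0)+\frac{\beta_1}2\|B(y_0-y')\|^2\le\Phi_1(w')-\frac{\mu_1}4\|y_0-y'\|^2 .$$

Since $Q\preceq LI$, it follows that $\mathcal E_0\le0$.

Fix $k\ge1$ and drop the index from $\tau_k,\beta_k,\sigma_k,\hat y_k$. The parameters satisfy

$$\beta\tau^2=\frac{(1-\tau)\mu_k}{2L},\qquad\sigma\tau=(1-\tau)\mu_k,\qquad(1-\tau)\beta\le\beta_{k-1}. \tag{3.2}$$

The last relation is clear for $k=1$, and follows from $k^2\le(k-1)(k+5)$ for $k\ge2$.

Put $\hat r=r(x_k,\hat y)$. The function minimized in Step 2 is

$$\varphi(y)=\Phi_k(x_k,y)+\frac\beta2\|\hat r\|^2+\beta\langle\hat r,B(y-\hat y)\rangle+\frac\beta2\|y-\hat y\|_Q^2+\frac\sigma2\|y-y_{k-1}\|^2 .$$

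As $Q\succeq B^*B$, we have $F_k(w_k)\le\varphi(y_k)$. Strong convexity and $\mu_k+\sigma=\mu_k/\tau$ give

$$\varphi(y_k)+\frac\beta2\|y-y_k\|_Q^2+\frac{\mu_k}{2\tau}\|y-y_k\|^2\le\varphi(y).$$

For any $w=(x,y)$, optimality in Step 1 gives $\Phi_k(x_k,y)\le\Phi_k(w)+\beta\langle\hat r,A(x-x_k)\rangle$. Also $\frac12\|\hat r\|^2+\langle\hat r,r(w)-\hat r\rangle\le\frac12\|r(w)\|^2$. Combining these facts yields

$$F_k(w_k)+\frac\beta2\|y-y_k\|_Q^2+\frac{\mu_k}{2\tau}\|y-y_k\|^2\le F_k(w)+\frac\beta2\|y-\hat y\|_Q^2+\frac\sigma2\|y-y_{k-1}\|^2. \tag{3.3}$$

Take $w=(1-\tau)w_{k-1}+\tau w'$. Then $r(w)=(1-\tau)r(w_{k-1})$ and

$$y-y_k=\tau(y'-v_k),\qquad y-\hat y=\tau(y'-v_{k-1}),\qquad y-y_{k-1}=\tau(y'-y_{k-1}).$$

By (3.2) and $Q\preceq LI$, the left side of (3.3) is at least $F_k(w_k)+\frac{\mu_k}{4L}\|v_k-y'\|_Q^2$. On the right side,

$$\Phi_k(w)\le(1-\tau)\Phi_k(w_{k-1})+\tau\Phi_k(w')-\frac{\tau(1-\tau)\mu_k}2\|y_{k-1}-y'\|^2,$$

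and the last term cancels the last term of (3.3). Using (3.2) again,

$$\mathcal E_k\le(1-\tau)\Big[\Phi_k(w_{k-1})-\Phi_k(w')+\frac{\beta_{k-1}}2\|r(w_{k-1})\|^2+\frac{\mu_k}{4L}\|v_{k-1}-y'\|_Q^2\Big].$$

Since $\mu_k\le\mu_{k-1}$, this gives (3.1). ∎

For $t>0$, set

$$D(w)=R^2-\|w\|^2,\qquad E_t(w)=\Phi(w)-\Phi^*+\frac1{2t}\|r(w)\|^2 .$$

Young's inequality and the parallelogram law give, respectively,

$$G(w)\le E_t(w)+\frac{\rho^2t}2, \tag{3.4}$$

$$\|w-\bar w\|^2=4D\Big(\frac{w+\bar w}2\Big)-2D(w). \tag{3.5}$$

If $\epsilon_k$ is constant, Lemma 1 gives $\mathcal E_k\le0$ for all $k$. The last penalty parameter used by $W(t,\epsilon,a)$ is at least $1/t$. Comparing with $\operatorname{proj}_{\mathbb S}a$, we obtain

$$E_t(w)\le\frac\epsilon2\big(\operatorname{dist}(a,\mathbb S)^2-\|w-a\|^2\big)\qquad\text{for }w=W(t,\epsilon,a). \tag{3.6}$$

For $a=0$, the right side equals $\frac\epsilon2D(w)$.

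We measure the bias caused by regularization with

$$\psi(\epsilon)=\sup_w\{\epsilon D(w)-G(w)\}.$$

When (1.3) holds, we write $K=2(R+1)\kappa$ and $\nu=1/(2q-1)$. Part (b) below is a standard penalization estimate; compare [8, Lemma 2.3].

**Lemma 2.**

*(a) $0\le\psi(\epsilon)\le R^2\epsilon$, and $\psi(\epsilon)=o(\epsilon)$ as $\epsilon\downarrow0$.*

*(b) Under (1.3), $D(w)\le KG(w)^{1/q}$ for all $w$. Moreover, $K\epsilon\le t^{1-1/q}$ implies $\psi(\epsilon)\le t$.*

*(c) If $G(w)-\frac\epsilon2D(w)\le U$, then, with $V=U+\psi(\epsilon)$,*

$$\tfrac\epsilon2D(w)\le V,\qquad G(w)\le2V,\qquad\epsilon\|w-\bar w\|^2\le4V.$$

**Proof.** (a) The two bounds are immediate. If the last claim fails, there are $c>0$, $\epsilon_j\to0$ and points $z_j$ with $D(z_j)-G(z_j)/\epsilon_j\ge c$. Then $\|z_j\|^2\le R^2-c$ and $G(z_j)\to0$. A weak cluster point of $\{z_j\}$ lies in $\mathbb S$ and has norm below $R$, which is impossible.

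(b) Only points with $\|w\|\le R$ matter. For them,

$$D(w)\le2R(R-\|w\|)\le2R\operatorname{dist}(w,\mathbb S)\le KG(w)^{1/q}.$$

If $K\epsilon\le t^{1-1/q}$, it follows that $\epsilon D\le t^{1-1/q}G^{1/q}\le t+G$.

(c) Adding $\epsilon D(w)-G(w)\le\psi(\epsilon)$ to the hypothesis gives the first bound. Then $G(w)\le U+V\le2V$. Finally, (3.5) and the convexity of $G$ give

$$\epsilon\|w-\bar w\|^2\le2G(w)+4\psi(\epsilon)-2\epsilon D(w)\le4V.\qquad∎$$

**Assumption 1.** The sequence $\{\epsilon_k\}$ is positive and nonincreasing, and $\{(k+6)^2\epsilon_k\}$ is nondecreasing.

**Theorem 1.** *Let Assumption 1 hold, and put*

$$\Theta_k=\frac1{(k+6)^2}\Big(\frac{252L\rho^2}{\mu+\epsilon_k}+\max_{1\le j\le k}(j+6)^2\psi(\epsilon_j)\Big).$$

*For every $k\ge1$, Algorithm 1 satisfies*

$$G(w_k)\le4\Theta_k,\qquad\|w_k-\bar w\|^2\le8\Theta_k/\epsilon_k .$$

**Proof.** The sequence $(k+6)^2\Theta_k$ is nondecreasing. Since $k+6\le7k$, we have $\rho^2/(2\beta_k)+\psi(\epsilon_k)\le\Theta_k$. Take $w'=\bar w$ in the energy. By (3.4),

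$$G(w_k)-\frac{\epsilon_k}2D(w_k)\le\mathcal E_k+\frac{\rho^2}{2\beta_k}.$$

If $\mathcal E_k\le\Theta_k$, Lemma 2(c) therefore gives both assertions at index $k$, together with $\frac{\epsilon_k}2D(w_k)\le2\Theta_k$.

We prove $\mathcal E_k\le\Theta_k$ by induction. Lemma 1 gives $\mathcal E_1\le0$. For $k\ge2$, Assumption 1 gives $0\le1-\epsilon_k/\epsilon_{k-1}\le2/(k+6)$. Hence (3.1) yields

$$\mathcal E_k\le\frac k{k+6}\Big(1+\frac4{k+6}\Big)\Theta_{k-1}\le\frac{(k+5)^2}{(k+6)^2}\Theta_{k-1}\le\Theta_k.\qquad∎$$

The bound $\psi(\epsilon)\le R^2\epsilon$ now recovers the residual rates of [1].

**Corollary 1.** *If $\epsilon_k=(k+6)^{-1}$, then $G(w_k)=\mathcal O(1/k)$. If $\mu>0$ and $\epsilon_k=(k+6)^{-2}$, then $G(w_k)=\mathcal O(1/k^2)$.*

## 4. Strong convergence to the minimal norm solution and its rate

We begin with a result that needs no error bound.

**Theorem 2.** *Let Assumption 1 hold, with $\epsilon_k\to0$ and $\beta_k\epsilon_k\to\infty$. Then Algorithm 1 satisfies $\|w_k-\bar w\|\to0$ and $G(w_k)=o(\epsilon_k)$.*

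**Proof.** It suffices to show that $\Theta_k=o(\epsilon_k)$. The first term of $\Theta_k$ is $\mathcal O(1/\beta_k)=o(\epsilon_k)$. Since $\beta_k=\mathcal O(k^2)$, the sequence $(k+6)^2\epsilon_k$ increases to infinity. Thus, for each fixed $m$,

$$\limsup_{k\to\infty}\ \max_{j\le k}\frac{(j+6)^2\psi(\epsilon_j)}{(k+6)^2\epsilon_k}\le\sup_{j>m}\frac{\psi(\epsilon_j)}{\epsilon_j}.$$

The right side tends to zero as $m\to\infty$, by Lemma 2(a). ∎

**Theorem 3.** *Let (1.3) hold. The constants below depend only on $q,L,\mu$ and upper bounds for $\kappa,R,\rho$.*

*(a) With $\epsilon_k=K^{-1}(k+6)^{-(2q-2)/(2q-1)}$, Algorithm 1 satisfies*

$$\|w_k-\bar w\|=\mathcal O\big(k^{-1/(2q-1)}\big),\qquad G(w_k)=\mathcal O\big(k^{-2q/(2q-1)}\big).$$

*(b) If $\mu>0$ and $\epsilon_k=K^{-1}(k+6)^{-2+2/q}$, then*

$$\|w_k-\bar w\|=\mathcal O(k^{-1/q}),\qquad G(w_k)=\mathcal O(k^{-2}).$$

*(c) If $\mu>0$ and $1<q<2$, the restarted scheme defined in the proof returns, after $k$ iterations in total, a point $w$ with*

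$$\|w-\bar w\|=\mathcal O\big(k^{-1/(2q-2)}\big),\qquad G(w)=\mathcal O\big(k^{-q/(q-1)}\big).$$

*If $\mu>0$ and $q=1$, this scheme converges linearly.*

**Proof.** Put $t_k=(k+6)^{-1-\nu}$ in (a) and $t_k=(k+6)^{-2}$ in (b). In both cases Assumption 1 holds, $(k+6)^2t_k$ is nondecreasing, and $K\epsilon_k=t_k^{1-1/q}$. Lemma 2(b) gives $\psi(\epsilon_k)\le t_k$. Hence $\Theta_k\le(252L\rho^2K+1)t_k$ in (a), and $\Theta_k\le(252L\rho^2/\mu+1)t_k$ in (b). Since $t_k/\epsilon_k=Kt_k^{1/q}$, Theorem 1 proves both parts.

For (c) we restart in the manner customary under error bounds [18]. Because $\mu>0$, every solution has second component $\bar y$. A stage receives $t,s>0$ and $a\in\mathcal Y$ with $\|a-\bar y\|\le s$. It applies Algorithm 1 with $g$ replaced by $g+\frac t{2s^2}\|\cdot-a\|^2$, with $\mu$ replaced by $t/s^2$, and with $\epsilon_k\equiv\epsilon=t^{1-1/q}/K$.

After $\lceil s\sqrt{72L}/t\rceil$ iterations, the penalty parameter is at least $1/t$. By Lemma 1 with $w'=\bar w$, the output $w=(x,y)$ satisfies $E_t(w)\le\frac\epsilon2D(w)+\frac t2$. Put $c_0=\rho^2+3$. Then (3.4) and Lemma 2 give

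$$G(w)\le c_0t,\qquad\|w-\bar w\|^2\le2c_0Kt^{1/q}. \tag{4.1}$$

Start with $t=(2c_0K)^{-q}$, $a=0$ and $s=R+1$. For this and all smaller $t$, (4.1) implies $\|w\|\le R+1$. Thus (1.3) gives $\|y-\bar y\|\le\kappa(c_0t)^{1/q}$. The next stage may therefore use $a=y$, $s=\kappa(c_0t)^{1/q}$ and tolerance $t/2$.

A stage with tolerance $t$ costs $\mathcal O(t^{1/q-1})$ iterations. For $q>1$ these bounds grow geometrically, so the last stage completed within $k$ iterations has $t=\mathcal O(k^{-q/(q-1)})$. For $q=1$ the stages have bounded length. Both claims follow from (4.1). ∎

The parameters in Theorem 3 depend on the error bound. Algorithm 2 removes this dependence in the convex case.

**Theorem 4.** *As $N=2^J\to\infty$, the output of Algorithm 2 satisfies*

$$\|\hat w_N-\bar w\|\to0,\qquad G(\hat w_N)=\mathcal O(1/N).$$

*If (1.3) holds for some $q\ge1$, then also*

$$\|\hat w_N-\bar w\|=\mathcal O\big(N^{-1/(2q-1)}\big),\qquad G(\hat w_N)=\mathcal O\big(N^{-2q/(2q-1)}\big).$$

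**Proof.** Throughout, the problem is fixed and $J$ is sufficiently large.

*Accuracy of $\ell$ in general.* By (1.2), (3.4) and (3.6), $|\Phi(u_i)-\Phi^*|=\mathcal O(2^{-i})$. Hence $M_J$ increases to a finite limit $M$, and telescoping gives $|\Phi(u_J)-\Phi^*|\le M/N$. Once $2M_J\ge M$, we have $0\le\ell_1-\Phi^*\le3M/N$. Once $J\ge\|\lambda^*\|$, we have $\ell_2\ge\Phi^*$. Thus

$$0\le\ell-\Phi^*=\mathcal O(1/N). \tag{4.2}$$

*Accuracy of $\ell$ under (1.3).* The inequality $KJ^2/N^2\le t_j^{2-1/q}$ holds for $j=0$ and fails for $j=2J$. Let $j$ be the largest index for which it holds. Then

$$t_j=\mathcal O\big((J/N)^{1+\nu}\big),\qquad\tfrac14t_j^{1-1/q}\le K\eta_j\le t_j^{1-1/q}.$$

By (3.4), (3.6) and Lemma 2, $G(a_j)=\mathcal O(t_j)$ and $\|a_j-\bar w\|^2=\mathcal O(t_j^{1/q})$. So (1.3) applies to $a_j$ and gives $\operatorname{dist}(a_j,\mathbb S)=\mathcal O(t_j^{1/q})$. Now use (3.4) and (3.6) with centre $a_j$. Since $t_j$ is exponentially small in $J$,

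$$G(a_j')=\mathcal O\big(t_jJ^{-3}+J^3t_j^{1+1/q}\big)=\mathcal O(t_jJ^{-3}).$$

As $1+\nu\le2$, we conclude that

$$\ell-\Phi^*\le(\rho+J)G(a_j')=\mathcal O(N^{-1-\nu}). \tag{4.3}$$

*The test in Step 3.* Put $c=1+\rho^2/2$. If $w=W(t,\epsilon,0)$ fails the test, then $E_t(w)>t$ by (4.2). Hence $G(w)\le cE_t(w)$ by (3.4), and (3.6) gives

$$\psi(c\epsilon)\ge c\epsilon D(w)-G(w)\ge cE_t(w)>t .$$

From now on, $t,\epsilon$ denote the final values. Considering the last failed test, if there is one, we obtain

$$t\epsilon=N^{-2},\qquad\text{and either }\ \epsilon=1\ \text{ or }\ \psi(2c\epsilon)>t. \tag{4.4}$$

Lemma 2(a) gives $t=\mathcal O(\epsilon)$, so $t=\mathcal O(1/N)$. In particular, some test succeeded. The last successful test had parameters $(2t,\epsilon')$ with $\epsilon'\ge\epsilon$. By that test, (3.4), (3.6) and $G\ge0$,

$$G(\hat w_N)\le\ell-\Phi^*+2ct,\qquad-D(\hat w_N)\le2\rho^2t/\epsilon. \tag{4.5}$$

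*The general case.* Equations (4.2) and (4.5) give $G(\hat w_N)=\mathcal O(1/N)$. If $\epsilon\ge N^{-1/2}$, then $t/\epsilon\le1/N$. Otherwise $t/\epsilon<\psi(2c\epsilon)/\epsilon$. By Lemma 2(a), $t/\epsilon\to0$ in both cases. For any fixed $\eta>0$, (3.5) and (4.5) give

$$\|\hat w_N-\bar w\|^2\le\frac{2G(\hat w_N)+4\psi(\eta)}\eta+\frac{4\rho^2t}\epsilon .$$

Letting $N\to\infty$ and then $\eta\downarrow0$ proves strong convergence.

*The case (1.3).* Lemma 2(b) and (4.4) give $t^{1-1/q}\le2cK\epsilon$. Hence $t=\mathcal O(N^{-1-\nu})$ and $t/\epsilon=\mathcal O(t^{1/q})$. By (4.3) and (4.5), $G(\hat w_N)=\mathcal O(N^{-1-\nu})$. Finally, (3.5), Lemma 2(b) and the identity $(1+\nu)/q=2\nu$ give

$$\|\hat w_N-\bar w\|^2\le4KG(\hat w_N)^{1/q}+4\rho^2t/\epsilon=\mathcal O(N^{-2\nu}).\qquad∎$$

## 5. Lower bounds for splitting methods

A *query* chooses $\theta\ge0$, $\eta>0$ and arbitrary vectors $c,p$. It asks for one of the points

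$$\arg\min_x\Big\{f(x)+\frac\theta2\|Ax-c\|^2+\frac\eta2\|x-p\|^2\Big\},\qquad\arg\min_y\Big\{g(y)+\frac\theta2\|By-c\|^2+\frac\eta2\|y-p\|^2\Big\},$$

together with the value of $f$ or $g$ there. A *splitting method* is any deterministic procedure that knows $A,B,b$, accesses $f,g$ only through queries, and outputs a point $w_k$ after its $k$th query. No linear span condition is imposed. The class contains Algorithms 1 and 2, the splitting algorithm of [1], proximal ADMM and Dykstra's algorithm.

We use the resisting oracle of Nemirovsky and Yudin [14], and we distribute the links of a chain between two functions as in [15, 16]. The additional difficulty is to keep the constant in (1.3) bounded however long the chain is.

Let $\mathcal H=\ell^2$, and let $\{e_i\}_{i\ge1}$ be an orthonormal sequence in $\mathcal H$. Below, each space is a finite product of copies of $\mathbb R$ and $\mathcal H$. The operators $A,B$ are, up to sign, identities or projections onto a factor. Let $\Pi_j$ act as the identity on each factor $\mathbb R$, and as the projection onto $\operatorname{span}\{e_1,\dots,e_j\}$ on each factor $\mathcal H$.

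**Lemma 3.** *Let $f,g$ be prescribed functions of the scalar components and of the coordinates with respect to $\{e_i\}$. Suppose that they equal $+\infty$ whenever an $\mathcal H$-component lies outside the closed span of $\{e_i\}$, and that*

$$f\circ\Pi_j\le f\quad(j\text{ odd}),\qquad g\circ\Pi_j\le g\quad(j\text{ even}). \tag{5.1}$$

*For every splitting method, $\{e_i\}$ can be chosen so that, for all $k$, every $\mathcal H$-component of $w_k$ is orthogonal to all $e_i$ with $i>2k$.*

**Proof.** When query $k$ has been posed, choose orthonormal $e_{2k-1},e_{2k}$ orthogonal to the earlier $e_i$ and to the $\mathcal H$-components of all query data and outputs so far. These are finitely many conditions. With this rule, the data of query $k$ are orthogonal to every $e_i$ with $i\ge2k-1$.

Take $j=2k-1$ for a query to $f$, and $j=2k$ for a query to $g$. On the domain of the queried function, $\Pi_j$ increases none of the three terms being minimized. The unique minimizer therefore lies in the range of $\Pi_j$. So the answer is determined by $e_1,\dots,e_{2k}$ and remains correct after all later choices. All later $e_i$ are chosen orthogonal to the components of $w_k$. ∎

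**Theorem 5.** *Fix a splitting method. In each case below there is an instance of (1.1), with $f,g$ indicator functions, $A=-B=I$, $b=0$ and $\lambda^*=0$, that has the stated properties.*

*(a) Given $q>1$: (1.3) holds with $\kappa$ depending only on $q$, $R\le\sqrt6$, and*

$$\|w_k-\bar w\|\ge(2k+1)^{-1/(2q-1)}\qquad\text{for all }k\ge1.$$

*(b) Given $k\ge1$: (1.3) holds with $q=1$ and $\kappa=3$, $R\le\sqrt6$, and $\|w_k-\bar w\|\ge1/(4k)$.*

*(c) Given any positive sequence $\delta_k\to0$: $\|w_k-\bar w\|\ge\delta_k$ for all $k\ge1$.*

**Proof.** *Construction.* Let $n\in\mathbb N\cup\{\infty\}$, and let $\{c_i\}_{i=1}^n$ be positive and square summable. Put $T_i=\sum_{j=i}^nc_j^2$ and $\bar z=\sum_ic_ie_i$. Consider the compact convex set

$$P=\Big\{z=\sum_{i=1}^nc_i\zeta_ie_i:\ 1\ge\zeta_1\ge\zeta_2\ge\dots\ge0\Big\}.$$

With $\zeta_0=1$, define two nonnegative affine functions on $P$:

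$$h_1(z)=\sum_{i\text{ odd}}T_i(\zeta_{i-1}-\zeta_i),\qquad h_2(z)=\sum_{i\text{ even}}T_i(\zeta_{i-1}-\zeta_i).$$

Interchanging sums of nonnegative terms gives

$$h_1(z)+h_2(z)=\sum_jc_j^2(1-\zeta_j)=\langle\bar z,\bar z-z\rangle. \tag{5.2}$$

The monotonicity built into $P$ provides the key estimate. The differences $\zeta_{i-1}-\zeta_i$ are nonnegative and sum to at most one. Hence the terms of $h_l$ with $i>m$ contribute a number in $[0,T_{m+1}]$. In the remaining terms, each $\zeta_j$ with $1\le j\le m$ occurs at most once, with a coefficient of modulus at most $T_j$. The Cauchy–Schwarz inequality gives, for $l=1,2$ and finite $m\le n$,

$$|h_l(z)-h_l(z')|\le\Lambda_m\|z-z'\|+T_{m+1},\qquad\Lambda_m^2=\sum_{j\le m}\frac{T_j^2}{c_j^2}. \tag{5.3}$$

In particular, $h_1,h_2$ are continuous. Let $\mathcal X=\mathcal Y=\mathcal Z=\mathbb R^2\times\mathcal H$, and let $f,g$ be the indicators of the closed convex sets $C_1,C_2$, where

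$$C_l=\{(\xi_1,\xi_2,z)\in\mathbb R^2\times P:\ \xi_l\ge1+h_l(z)\}.$$

The map $\Pi_j$ preserves $P$, and the only difference $\zeta_{i-1}-\zeta_i$ it can increase is the one with $i=j+1$. Thus (5.1) holds.

*The minimal norm solution.* The point $\bar x=(1,1,\bar z)$ lies in $C_1\cap C_2$. For $x=(\xi_1,\xi_2,z)\in C_1\cap C_2$, (5.2) gives

$$\langle\bar x,x-\bar x\rangle\ge h_1(z)+h_2(z)+\langle\bar z,z-\bar z\rangle=0 .$$

Hence $\bar w=(\bar x,\bar x)$ and $R^2=4+2T_1$. Choosing $\{e_i\}$ by Lemma 3, we obtain

$$\|w_k-\bar w\|^2\ge2T_{2k+1}. \tag{5.4}$$

*The error bound.* We may take $\lambda^*=0$, so $G(x,y)=\|x-y\|$ on $C_1\times C_2$. Let $x=(\xi_1,\xi_2,z)\in C_1$ and $y=(\xi_1',\xi_2',z')\in C_2$. The point $p=(\xi_1,\xi_2',z)$ satisfies $\|(x,y)-(p,p)\|=\|x-y\|$. Raising its second coordinate by $|h_2(z)-h_2(z')|$ moves it into $C_1\cap C_2$. By (5.3),

$$\operatorname{dist}(w,\mathbb S)\le G(w)+\sqrt2\big(\Lambda_mG(w)+T_{m+1}\big). \tag{5.5}$$

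(a) Take $n=\infty$ and $T_i=i^{-2\nu}$, where $\nu=1/(2q-1)\in(0,1)$. Then

$$c_i^2=T_i-T_{i+1}\ge2\nu(i+1)^{-2\nu-1}\ge\tfrac\nu4\,i^{-2\nu-1},$$

so $\Lambda_m^2\le\frac4\nu\sum_{j\le m}j^{1-2\nu}=\mathcal O(m^{2-2\nu})$. If $0<G(w)\le1$, take $m=\lceil G(w)^{-1/(1+\nu)}\rceil$ in (5.5). This gives

$$\operatorname{dist}(w,\mathbb S)=\mathcal O\big(G(w)^{2\nu/(1+\nu)}\big)=\mathcal O\big(G(w)^{1/q}\big).$$

If $G(w)>1$ and $\|w\|\le R+1$, then $\operatorname{dist}(w,\mathbb S)\le2R+1\le6G(w)^{1/q}$. Thus (1.3) holds, and (5.4) gives the claim.

(b) Take $n=4k$ and $c_i^2=n^{-3}$. Then $T_i\le n^{-2}$, $\Lambda_n\le1$ and $T_{n+1}=0$. So (5.5) gives (1.3) with $\kappa=3$, and the right side of (5.4) equals $n^{-2}$.

(c) Choose a strictly decreasing sequence $T_i\to0$ with $T_{2k+1}\ge\delta_k^2$, and apply (5.4). ∎

**Remark 3.** These instances ask for the projection of the origin onto $C_1\cap C_2$, and the queries are projections onto $C_1$ or $C_2$. Theorems 3(a) and 5 therefore also identify the optimal rate for best approximation from two convex sets with a Hölder regular intersection.

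**Theorem 6.** *Fix a splitting method, $q>1$ and $k\ge1$. There is an instance of (1.1) with $\mu=1$, $\|A\|=\|B\|=1$, $\|\lambda^*\|\le1$ and $R\le2$, satisfying (1.3) with $\kappa=10$, for which*

$$\|w_k-\bar w\|\ge\frac1{\sqrt2}\,(4k)^{-1/\min\{q,\,2q-2\}}.$$

**Proof.** *Construction.* Put $n=4k$ and $d=n^{-1/\min\{q,2q-2\}}$. Let $s=1/n$ if $q\ge2$, and $s=d^2$ if $q<2$. In both cases $s\le\min\{1/n,d^2\}$. Set $e_0=0$, $\mathcal H_n=\operatorname{span}\{e_1,\dots,e_n\}$ and $\bar y=sn^{-1/2}\sum_{i=1}^ne_i$.

Let $U_1$ be the set of $u\in\mathcal H_n$ with $\langle u-\bar y,e_i-e_{i-1}\rangle=0$ for all odd $i\in\{1,\dots,n\}$. Define $U_2$ in the same way with even $i$. Then $U_1\cap U_2=\{\bar y\}$.

Take $\mathcal X=\mathcal H^2\times\mathbb R$, $\mathcal Y=\mathcal Z=\mathcal H$, $A(u,z,\xi)=u$, $B=-I$ and $b=0$. Let $g(y)=\frac12\|y\|^2$ on $U_2$ and $g=+\infty$ elsewhere. Let $f$ be the indicator of

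$$\big\{(u,z,\xi)\in U_1\times\mathcal H_n\times\mathbb R:\ \|u\|\le s,\ \ \xi\ge1+d\|z-(d/s)u\|\big\}.$$

For $j\ge1$, the map $\Pi_j$ does not increase norms and can violate only the equation with index $j+1$. Hence (5.1) holds.

*The minimal norm solution.* With $\bar z=(d/s)\bar y$,

$$\mathbb S=\{(\bar y,z,\xi,\bar y):\ z\in\mathcal H_n,\ \xi\ge1+d\|z-\bar z\|\}.$$

Since $\|\bar z\|=d$, we have $\langle\bar z,z-\bar z\rangle+\xi-1\ge0$ on $\mathbb S$. Thus $\bar w=(\bar y,\bar z,1,\bar y)$ and $R\le2$. Choose $\{e_i\}$ by Lemma 3. The $z$-component alone then gives $\|w_k-\bar w\|\ge d/\sqrt2$.

*The multiplier.* Write $\bar y=\sum_{i=1}^n\gamma_i(e_i-e_{i-1})$ with $\gamma_i=(n+1-i)sn^{-1/2}$. Let $\lambda^*$ be the part of this sum with $i$ odd. Its coordinates have modulus at most $s\sqrt n$, so $\|\lambda^*\|\le sn\le1$. Moreover, $\lambda^*\perp U_1-\bar y$ and $\bar y-\lambda^*\perp U_2-\bar y$. On $\operatorname{dom}\Phi$ it follows that

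$$\mathcal L(w,\lambda^*)=\Phi^*+\tfrac12\|y-\bar y\|^2,\qquad G(w)=\tfrac12\|y-\bar y\|^2+\|u-y\|.$$

So $\lambda^*$ is a Lagrange multiplier.

*The error bound.* Let $w=(u,z,\xi,y)$ satisfy $G:=G(w)\le1$, and put $\Delta=\|u-\bar y\|$. The point $(\bar y,z,\xi+d^2\Delta/s,\bar y)$ belongs to $\mathbb S$. Since $s\le d^2$ and $\|y-\bar y\|\le G+\Delta$,

$$\operatorname{dist}(w,\mathbb S)\le G+3d^2\Delta/s. \tag{5.6}$$

Clearly $\Delta\le2s$ and $\Delta\le G+\sqrt{2G}\le3\sqrt G$. We also have $\Delta\le nG$. Indeed, $\langle u-\bar y,e_i-e_{i-1}\rangle$ vanishes for odd $i$ and equals $\langle u-y,e_i-e_{i-1}\rangle$ for even $i$. Summing over $i$ bounds every coordinate of $u-\bar y$ by $\sqrt n\,\|u-y\|$.

**Case I:** $q\ge2$. Then

$$d^2\Delta/s\le3d^2\min\{1,n\sqrt G\}\le3d^2(n\sqrt G)^{2/q}=3G^{1/q}.$$

**Case II:** $1<q<2$. Then $s=d^2=n^{-1/(q-1)}$ and

$$d^2\Delta/s\le2\min\{s,nG\}\le2s^{1-1/q}(nG)^{1/q}=2G^{1/q}.$$

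In both cases, (5.6) gives $\operatorname{dist}(w,\mathbb S)\le10G^{1/q}$. If $G(w)>1$ and $\|w\|\le R+1$, then $\operatorname{dist}(w,\mathbb S)\le5$. Hence (1.3) holds with $\kappa=10$. ∎

## 6. Conclusion

Letting the Tikhonov term enter the penalty rule gives a splitting algorithm whose whole sequence converges strongly to the minimal norm solution. Under a Hölder error bound, the resulting rates match lower bounds for all deterministic splitting methods, for both convex and partially strongly convex problems. In the convex case, the optimal rate requires no knowledge of the error bound.

Optimality here refers to the worst case with no restriction on the dimension, so a fixed finite-dimensional problem may admit faster rates. We leave open whether the lower bounds extend to randomized methods, and whether the rates for $\mu>0$ can be attained without knowing $q$ and $\kappa$.
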